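# GREEDY INTERACTION SELECTION WITHOUT HEREDITY FOR HIGH-DIMENSIONAL COX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Cox model with $p$ covariates has on the order of $p^d$ interaction terms of order at most $d$, and fast selection methods usually rely on heredity to avoid visiting them all. We determine what can be achieved without heredity. For independent nonbinary covariates, and for locally dependent genotypes, we give a greedy procedure that runs in time $O(np)$ for every fixed $d$. It selects exactly the true terms when their coefficients exceed a constant multiple of $(\log p/n)^{1/4}$. Over an $\ell_q$-ball, its squared error is $O\{(\log p/n)^{(2-q)/4}\}$, the square root of the rate attained by exhaustive search. Under the standard conjecture on learning sparse parities with noise, neither order can be improved in time $p^{o(d)}$, even in the logarithmic factor. Under the same conjecture, signals of constant size cannot be found in such time if the covariates are balanced binary variables, or if censoring may depend on the covariates.

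*Key words and phrases:* Computational lower bound, gene–gene interaction, greedy algorithm, heredity, sure screening, variable selection consistency.

## 1. Introduction

The effect of a gene on survival may depend on the state of several other genes. In the Cox model, this is expressed by adding products of covariates to the log relative risk. For genomic data, even one pass through the three-way products can be prohibitively expensive.

Lin, Cheng and Ing (2023) analyze the Chebyshev greedy algorithm (CGA) and a greedier variant in sparse Cox models. They obtain the rate $(\log p/n)^{1/2}$ for absolutely summable coefficients. They also prove selection consistency under conditions that make the nonzero coefficients much larger than
$$r_n=(\log p/n)^{1/4},$$
and they leave models with interactions as an open problem. Their algorithms can be run on all products of at most $d$ covariates, but each iteration then takes order $np^d$ operations. The usual remedy is to assume heredity, so that an interaction is accompanied by its lower-order terms (Bien, Taylor and Tibshirani (2013); Hao and Zhang (2014)). Without heredity, strong pairwise interactions can be found in subquadratic time (Thanei, Meinshausen and Shah (2018)). We ask how much accuracy must be given up, for general $d$, to avoid a cost of the form $p^{cd}$.

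An example suggests the answer. Let the $Z_j$ be independent genotypes, equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$, and let the hazard be $\exp(aZ_1Z_2Z_3)$. At the null model, every main effect and every product of two distinct covariates has population score zero. A hereditary search based on these scores has nowhere to start. Nevertheless, the failure time $T$ satisfies
$$P(T>t\mid Z_1=\pm1)-P(T>t\mid Z_1=0)=-\frac{a^2}{8}\,t(1-t)e^{-t}+O(a^4).$$
The interaction leaves a trace of size $a^2$ in the marginal survival curves. This trace exceeds the largest of $p$ sampling errors once $a$ is a large multiple of $r_n$.

Second-order traces of this kind are well known. They underlie variance screening in genetics (Paré et al. (2010)) and the methods of Jiang and Liu (2014) and Kong et al. (2017). Xu, Chen and Lafferty (2016) use convexity to show that additive screening misses no relevant variable. Joshi, Misiakiewicz and Srebro (2024) study how transforming the response changes the complexity of learning a sparse function. The closest work is that of Andoni et al. (2014). For independent uniform or Gaussian covariates, they learn a sparse polynomial in time polynomial in $p$, with an exponent free of $d$, by correlating the squared response with orthogonal polynomials and growing monomials one variable at a time.

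Our procedure builds on that idea, but the squared log relative risk is not available as a response in a censored Cox model. The nonlinear link creates spurious products, and these can cancel the trace of a true interaction. We show that such cancellation occurs only on sets that are covered twice by sets with large traces, and that there are few of these sets. This yields a procedure whose cost is that of reading the data. It has squared error $O(r_n^{2-q})$ over $\ell_q$-balls, and it selects the true model when the signals exceed a multiple of $r_n$.

We then show, by a reduction in the spirit of Berthet and Rigollet (2013), that improving either order would give a fast algorithm for sparse parity with noise. Thus the signal level in Lin, Cheng and Ing (2023) turns out to be the computational threshold for interactions. Known barriers for sparse linear regression come from poorly conditioned designs (Zhang, Wainwright and Jordan (2014); Lin, Mirrokni and Woodruff (2026)). The present barrier arises with orthogonal terms. To our knowledge, matching upper and lower computational bounds have not previously been given for interaction selection.

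Section 2 describes the procedure and its convergence rate. Section 3 treats sure screening and selection consistency. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

For $A\subseteq\{1,\ldots,p\}$, write $z_A$ for the subvector, $z^A=\prod_{j\in A}z_j$, and $\partial_A=\prod_{j\in A}\partial/\partial z_j$. The vector $z_{-j}$ omits coordinate $j$. A polynomial is multilinear if it is affine in each coordinate. The symbols $\lesssim$, $\asymp$, and $O$ hide constants depending only on $d$, the constants in (C1)–(C3), and the tuning constant $K$ below. Running time counts arithmetic operations, evaluations of elementary functions, and draws of standard random variables.

## 2. A Hereditary Greedy Algorithm for Cox Models with Interactions

### 2.1. Preliminaries

Fix $d\ge2$, and let $\mathcal A$ be the family of nonempty subsets of $\{1,\ldots,p\}$ with at most $d$ elements. For $\beta\in\mathbb R^{\mathcal A}$, put $f_\beta(z)=\sum_{A\in\mathcal A}\beta_Az^A$. The model is
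$$\lambda(t\mid Z)=\lambda_0(t)\exp\{f(Z)\},\qquad f=f_{\beta^*},$$
where the cumulative baseline hazard $\Lambda_0$ is unknown. No heredity is imposed on $\mathcal N=\{A:\beta_A^*\ne0\}$.

Let $C$ be the censoring time. We observe $n$ independent copies of $(Z,X,\delta)$, where $X=\min(T,C)$ and $\delta=I(T\le C)$. Put $Y(t)=I(X\ge t)$, $N(t)=I(X\le t,\delta=1)$, and
$$S_A(\beta,t)=\frac1n\sum_{i=1}^nZ_i^AY_i(t)e^{f_\beta(Z_i)},\qquad s_A(\beta,t)=ES_A(\beta,t).$$
Here and in other sample sums, $Z_i$ is the covariate vector of subject $i$. The negative log partial likelihood up to time $\tau$ and its population version are
$$l_n(\beta)=-\frac1n\sum_{i=1}^n\int_0^\tau\{f_\beta(Z_i)-\log S_\emptyset(\beta,t)\}\,dN_i(t),$$
$$l(\beta)=-E\int_0^\tau\{f_\beta(Z)-\log s_\emptyset(\beta,t)\}\,dN(t).$$

We consider two designs. Each comes with contrasts $\psi_A(Z)$, and $\kappa>0$ is a constant.

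**Design I (independent covariates).** The $Z_j$ are independent and take values in $[-1,1]$. The residual $\psi_j=Z_j^2-a_j-b_jZ_j$ from the least squares regression of $Z_j^2$ on $Z_j$ satisfies $E\psi_j^2\ge\kappa$. Put $\psi_A=\prod_{j\in A}\psi_j$.

**Design II (dependent genotypes).** The $Z_j$ take values in $\{-1,0,1\}$, and each value has conditional probability at least $\kappa$ given $Z_{-j}$. There is a known graph of maximum degree at most $\Delta$ such that, for every $A$, the law of $Z_A$ given $Z_{A^c}$ depends only on $Z_{\Gamma(A)}$. Here $\Gamma(A)$ is the set of neighbors of $A$ outside $A$. For a constant $H$ and all functions $F$,
$$\operatorname{var}F(Z)\le H\sum_jE\operatorname{var}\{F(Z)\mid Z_{-j}\}.\tag{2.1}$$
Put $\psi_A=\prod_{j\in A}(3Z_j^2-2)\big/P(Z_A\mid Z_{\Gamma(A)})$.

The covariate law is otherwise unknown. Let $\hat\psi_A$ be obtained by substituting sample regression coefficients or sample conditional frequencies. Define
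$$\hat D_A=\sup_{t\le\tau}\Big|\frac1n\sum_{i=1}^n\hat\psi_A(Z_i)Y_i(t)\Big|,\qquad D_A=\sup_{t\le\tau}\big|E\psi_A(Z)Y(t)\big|.$$

A *double cover* of $A$ is a list $B_1,\ldots,B_m$ of nonempty proper subsets of $A$, with repetitions allowed, in which each element of $A$ occurs exactly twice. For nonnegative weights $v=(v_B)$, let
$$M_A(v)=\max\,(v_{B_1}\cdots v_{B_m})^{1/2},$$
where the maximum is over double covers of $A$. Set $M_A(v)=0$ for singletons. For example, $M_{\{j,k\}}(v)=v_{\{j\}}v_{\{k\}}$.

The *hereditary greedy algorithm* (HGA) uses a threshold $\omega$ and a radius $R$.

1. Start with $\hat{\mathcal J}=\emptyset$. For $k=1,\ldots,d$, examine every $k$-element set $A$ whose nonempty proper subsets all belong to $\hat{\mathcal J}$. Compute
$$v_A=\max\{\hat D_A^{1/2},M_A(v)\},$$
and add $A$ to $\hat{\mathcal J}$ if $v_A\ge\omega$.

2. Starting from zero, run $\lceil8R^2r_n^{-3}\rceil$ Frank–Wolfe iterations for $l_n$ over $\{\beta:\|\beta\|_1\le R,\ \operatorname{supp}(\beta)\subseteq\hat{\mathcal J}\}$. Call the result $\hat\beta$.

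The first step is a levelwise search, as in Agrawal and Srikant (1994). The shortlist it produces is hereditary, meaning closed under taking nonempty subsets, although the true model need not be. Each iteration of the second step chooses the shortlisted term with the largest absolute gradient, as the CGA does.

### 2.2. Convergence analysis of the HGA

We use the following conditions.

- **(C1)** $\|\beta^*\|_1\le b_0$ for a constant $b_0$.
- **(C2)** The covariates follow Design I or Design II.
- **(C3)** $C$ is independent of $(T,Z)$, $P(C\ge\tau)\ge\kappa$, and $\kappa\le\Lambda_0(\tau)\le1/\kappa$.
- **(C4)** $p=p_n\ge n$ and $\log p=o(n)$.

Condition (C1) is the weak sparsity condition of Lin, Cheng and Ing (2023), applied to all the products. In Design I, $E\psi_j^2>0$ exactly when $Z_j$ is not supported on two points. Continuous covariates and allele counts are therefore allowed.

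In Design II, inequality (2.1) holds by tensorization for independent blocks of bounded size. It also holds under Dobrushin's condition (Wu (2006)). The graph need be known only to obtain linear running time. It can be replaced by a preliminary search costing $O(np^{2\Delta+1})$, an exponent free of $d$; see Section S4.

Condition (C3) is stronger than conditional independence of $T$ and $C$. Theorem 5 shows that conditional independence would not suffice.

Throughout, take $R=2^{d^2+d}b_0$ and $\omega=Kr_n$, where $K$ is a sufficiently large constant.

**Theorem 1.** *Assume (C1)–(C4). For all large $n$, with probability at least $1-1/p$, the HGA uses $O(np)$ operations and, for every $0<q\le1$,*
$$l(\hat\beta)-l(\beta^*)\asymp\operatorname{var}\{f_{\hat\beta}(Z)-f(Z)\}\lesssim r_n^{2-q}\sum_A|\beta_A^*|^q+r_n^3.$$
*The variance is over a new covariate vector $Z$.*

When $\sum_A|\beta_A^*|^q$ is bounded, the rate is $r_n^{2-q}$. Exhaustive search attains its square, $r_n^{4-2q}=(\log p/n)^{1-q/2}$; see Section S4. Section 4 addresses whether this loss can be avoided.

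## 3. Sure Screening and Consistent Variable Selection

### 3.1. A substitute for heredity and the sure screening property

For $A,B\in\mathcal A$, put
$$\theta_B=E\,\partial_Bf(Z),\qquad w_A=\Big(\sum_{B\supseteq A}\theta_B^2\Big)^{1/2}.$$
For independent centered covariates, $\theta_B=\beta_B^*$. In general, this equality holds whenever $B$ is a maximal member of $\mathcal N$. The weight $w_A$ measures the strength of all interactions that contain $A$, and it can only increase when $A$ shrinks.

A levelwise search on $w$ would therefore succeed, but $D_A$ does not measure $w_A^2$ alone. The contrast $\psi_A$ averages $\partial_A^2h(f)$, where $h$ maps the log relative risk to the probability of being at risk. For a pair, with subscripts on $f$ denoting derivatives,
$$\partial_j^2\partial_k^2h(f)=2h''f_{jk}^2+4h'''f_{jk}f_jf_k+h''''f_j^2f_k^2.$$
The last two terms may cancel the first. The following bounds limit this cancellation at every order.

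**Proposition 1.** *Under (C1)–(C3), for every $A\in\mathcal A$,*
$$w_A\lesssim D_A^{1/2}+M_A(w),\qquad D_A^{1/2}\lesssim w_A+M_A(w).$$

Hence an important set is either visible in the survival curves or predictable from its subsets. The HGA retains both kinds. The shortlist stays small because summability of $v$ implies summability of $M_A(v)$.

**Theorem 2.** *Assume (C1)–(C4). There is a constant $K_1$ such that, for all large $n$, with probability at least $1-1/p$,*
$$|\hat{\mathcal J}|\lesssim r_n^{-1}\qquad\text{and}\qquad\{A:w_A\ge K_1r_n\}\subseteq\hat{\mathcal J}.$$
*In particular, $\mathcal N\subseteq\hat{\mathcal J}$ on this event if $|\beta_B^*|\ge K_1r_n$ for every maximal $B\in\mathcal N$.*

### 3.2. Variable selection consistency

The shortlist contains spurious products and subsets of true terms. Thresholding the fitted coefficients removes them.

**Theorem 3.** *Assume (C1)–(C4). There are constants $K_2$ and $K_3$ such that, if $\min_{A\in\mathcal N}|\beta_A^*|\ge K_3r_n$, then for all large $n$,*
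$$P\big(\{A:|\hat\beta_A|>K_2r_n\}=\mathcal N\big)\ge1-1/p.$$

## 4. Computational Lower Bounds

In the *sparse parity problem with noise* of order $d$, a set $S\subseteq\{1,\ldots,p\}$ with $|S|=d$ is unknown. One may draw independent pairs $(\xi,y)$, where $\xi$ is uniform on $\{-1,1\}^p$ and, given $\xi$, the label $y$ equals $\xi^S$ with probability $3/4$ and $-\xi^S$ otherwise. The task is to output $S$ with probability at least $2/3$.

This is a central problem of learning theory (Feldman et al. (2009)). Valiant (2015) solves it in time about $p^{0.8d}$ for large $d$. We use the standard conjecture that the exponent must be linear in $d$.

**(SP)** There is $\gamma>0$ such that, for every sufficiently large $d$, every randomized algorithm for this problem needs time at least $p^{\gamma d}$ for all large $p$.

Let $\mathcal H(s,a)$ be the following class of Cox models. The covariates are the independent genotypes of Section 1, $\lambda_0=1$, $C=\tau=1$, and
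$$f(Z)=a\,(Z^{A_1}+\cdots+Z^{A_s})$$
for disjoint $d$-element sets $A_1,\ldots,A_s$. When $sa\le1$, these models satisfy (C1)–(C3). An algorithm *finds the terms* of a class if, under every model in the class, with probability at least $1/2$ it outputs a list of sets containing at least half of the true terms.

The next theorem does not assume (SP).

**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property for all large $p$. Let $0<\epsilon\le1$, $0<a\le c_*\epsilon^{1/4}r_n$, and $1\le s\le\min(1/a,\sqrt p)$. If an algorithm finds the terms of $\mathcal H(s,a)$ from $n$ observations in time $\mathsf T$, then sparse parity with noise of order $d$ can be solved in time $O\{p^\epsilon(\mathsf T+np)\log p\}$.*

In the following corollary, an estimator reports its nonzero coefficients as a list.

**Corollary 1.** *Assume (SP) and (C4), let $d$ be sufficiently large, and fix $0<q\le1$. There is $c>0$ such that, for every algorithm with running time at most $p^{\gamma d/2}$ and all large $n$:*

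*(i) Under some model satisfying (C1)–(C3) with $\sum_A|\beta_A^*|^q\le1$,*
$$P\big[\operatorname{var}\{f_{\hat\beta}(Z)-f(Z)\}\ge cr_n^{2-q}\big]>1/2.$$

*(ii) Under some such model with a single term, whose coefficient is $c_*r_n$, the output list omits that term with probability greater than $1/2$.*

Thus the orders in Theorems 1–3 cannot be improved by raising the budget from $np$ to $p^{\gamma d/2}$. Two of our assumptions are essential in a stronger sense.

**Theorem 5.** *Let $f(Z)=Z^S/3$ with $|S|=d$, and let $\lambda_0=\tau=1$. Consider either of the following settings.*

*(i) The covariates are independent and uniform on $\{-1,1\}$, and $C=1$.*

*(ii) The covariates are the genotypes of Section 1. The censoring law is unknown, subject to $T$ and $C$ being independent given $Z$ and $P(C\ge1\mid Z)\ge1/20$.*

*If an algorithm finds $S$ from $n$ observations in time $\mathsf T$, then sparse parity with noise of order $d$ can be solved in time $O\{(\mathsf T+np)\log p\}$.*

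Covariate-dependent censoring leaves the partial likelihood valid. By part (ii), it can nevertheless hide an interaction of constant size from every fast algorithm, if (SP) holds.

## 5. Conclusion

For the designs considered here, interactions of any fixed order can be screened, estimated, and selected in linear time without heredity. The signal level required is $(\log p/n)^{1/4}$, and the estimation rate is the square root of the rate of exhaustive search.

The upper bounds and the reductions are unconditional, whereas the optimality statements rest on (SP). Our constants grow quickly with $d$, and we have not studied finite-sample tuning. Orders $d$ that grow with $n$, and continuous covariates with unknown long-range dependence, remain open.

## Supplementary Material

### S1. Polynomials of the covariates

For a multilinear $g$, write $\theta_B(g)=E\,\partial_Bg(Z)$, allowing $B=\emptyset$. The moment argument below follows Aida and Stroock (1994). Its iteration over derivatives is as in Götze, Sambale and Sinulis (2019).

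**Lemma 1.** *Assume (C2), and let $g$ be multilinear of degree at most $d$.*

*(i) $\operatorname{var}g(Z)\asymp\sum_{B\ne\emptyset}\theta_B(g)^2$.*

*(ii) $\|g(Z)\|_{L_{2d}}^2\lesssim\sum_B\theta_B(g)^2$.*

*(iii) There are polynomials $\chi_B$ with $\theta_{B'}(\chi_B)=I(B'=B)$ such that $g=\sum_B\theta_B(g)\chi_B$. Each $\chi_B$ is a combination of the monomials $z^{B'}$ with $B'\subseteq B$, and its coefficients have $\ell_1$-norm at most $2^{d^2}$.*

*Proof.* Design I satisfies (2.1) with $H=1$ by the Efron–Stein inequality, and it is Markov with respect to the empty graph. In that design, $\kappa\le\operatorname{var}Z_j^2\le4\operatorname{var}Z_j$. In both designs, therefore, $\kappa/4\le\operatorname{var}(Z_j\mid Z_{-j})\le1$. Multilinearity gives
$$\operatorname{var}(g\mid Z_{-j})=(\partial_jg)^2\operatorname{var}(Z_j\mid Z_{-j}).$$

(i) By (2.1), $\operatorname{var}g\le H\sum_jE(\partial_jg)^2$. For the reverse bound, properly color the graph with $\Delta+1$ colors. If $I$ is a color class, the variables in $I$ are independent given $Z_{I^c}$. Expand $g$ in products of these variables, conditionally centered. The products are conditionally orthogonal and each has at most $d$ factors, so
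$$\sum_{j\in I}E\operatorname{var}(g\mid Z_{-j})\le d\operatorname{var}g.$$
Summing over colors, we obtain
$$\operatorname{var}g\asymp\sum_jE(\partial_jg)^2=\sum_j\{\theta_{\{j\}}(g)^2+\operatorname{var}(\partial_jg)\}.$$
Induction on the degree proves (i).

(ii) Let $G$ be a vector of multilinear polynomials, with Euclidean norm $|G|$, and let $\nabla G$ collect all its first derivatives. Obtain $Z^{(j)}$ by resampling $Z_j$ from its conditional law. By exchangeability,
$$E\operatorname{var}(F\mid Z_{-j})=E\{F(Z)-F(Z^{(j)})\}_+^2.$$
For $F=|G|^{m/2}$ with $m\ge4$, the positive part is at most $m|G(Z)|^{m/2-1}|\partial_jG(Z)|$. Inequality (2.1) and Hölder's inequality give
$$\|G\|_{L_m}^m\le\|G\|_{L_{m/2}}^m+Hm^2\|G\|_{L_m}^{m-2}\|\nabla G\|_{L_m}^2.$$
It follows that $\|G\|_{L_m}^2\le\|G\|_{L_{m/2}}^2+Hm^2\|\nabla G\|_{L_m}^2$. Also, $\|G\|_{L_2}^2\le|EG|^2+H\|\nabla G\|_{L_2}^2$.

Take $m$ to be the least power of two that is at least $2d$. Iteration yields $\|G\|_{L_m}\lesssim|EG|+\|\nabla G\|_{L_m}$. Apply this to $g,\nabla g,\ldots,\nabla^dg$, and use $|E\nabla^kg|^2=k!\sum_{|B|=k}\theta_B(g)^2$.

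(iii) Define the Appell polynomials by $\chi_\emptyset=1$ and
$$\chi_B=z^B-\sum_{B'\subsetneq B}E(Z^{B\setminus B'})\,\chi_{B'}.$$
They form a basis, and induction gives $\theta_{B'}(\chi_B)=I(B'=B)$. This proves the expansion. The largest coefficient norm among sets of size at most $k$ is at most $2^k$ times that for $k-1$, which gives the stated bound. ∎

Applying Lemma 1 to $\partial_Af$ gives
$$\|\partial_Af\|_{L_2}\asymp w_A,\qquad\|\partial_Af\|_{L_{2d}}\lesssim w_A.\tag{S.1}$$
Since $|\theta_B|\le\sum_{A\supseteq B}|\beta_A^*|$, we also have, for $0<q\le1$,
$$\sum_B|\theta_B|^q\le2^d\sum_A|\beta_A^*|^q,\qquad\sum_Aw_A\le4^db_0.\tag{S.2}$$

### S2. Proof of Proposition 1

**Lemma 2.** *Under (C2), $|\psi_A|\lesssim1$. There is a positive measure $\nu_A$ on $[-1,1]^A$, with total mass $\asymp1$, such that for every smooth $g$,*
$$E\psi_A(Z)g(Z)=\int E\,\partial_A^2g(z_A,Z_{A^c})\,\nu_A(dz_A).$$

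*Proof.* In Design II, the denominator of $\psi_A$ is at least $\kappa^{|A|}$. Given $Z_{A^c}$, the expectation applies the weights $(1,-2,1)$ in each coordinate of $A$. The claim follows from
$$g(-1)-2g(0)+g(1)=\int_{-1}^1(1-|u|)g''(u)\,du.$$

In Design I, $|b_j|\le2$ and $|a_j|\le3$, so $\psi_j$ is bounded. As $\psi_j$ is orthogonal to affine functions, Taylor's formula gives
$$E\psi_jg(Z_j)=\int_{-1}^1k_j(u)g''(u)\,du,\qquad k_j(u)=E\psi_j(Z_j-u)_+.$$
The monic quadratic $\psi_j$ has mean zero and positive variance, so it has two real roots. A convex function, minus its affine interpolant at these roots, has the same sign as $\psi_j$ wherever it is nonzero. Hence $k_j\ge0$. Taking $g(z)=z^2$ gives $\int k_j=E\psi_j^2/2\in[\kappa/2,1/2]$. By independence, we may take $\nu_A$ to have density $\prod_{j\in A}k_j$. ∎

By (C3), $E\{Y(t)\mid Z\}=h_t(f(Z))$, where
$$h_t(u)=P(C\ge t)\exp\{-\Lambda_0(t)e^u\}.$$
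We have $|f|\le b_0$ on the whole cube $[-1,1]^p$. On $[-b_0,b_0]$, the first $2d$ derivatives of $h_t$ are bounded uniformly in $t\le\tau$.

Choose $t_0\le\tau$ with $\Lambda_0(t_0)=\min(\kappa,e^{-b_0}/2)$. With $x=\Lambda_0(t_0)e^u$,
$$-h_{t_0}''(u)=P(C\ge t_0)\,x(1-x)e^{-x}\gtrsim1\qquad(|u|\le b_0).\tag{S.3}$$

Faà di Bruno's formula expresses $\partial_A^2h_t(f)$ as a sum over partitions of two copies of $A$. A block containing both copies of an index contributes zero, because $f$ is multilinear. Therefore,
$$\partial_A^2h_t(f)=2^{|A|-1}h_t''(f)(\partial_Af)^2+\sum h_t^{(m)}(f)\prod_{i=1}^m\partial_{B_i}f.\tag{S.4}$$
The sum has a bounded number of terms. In each, $3\le m\le2|A|$, and the nonempty sets $B_i\subseteq A$ contain every element of $A$ exactly twice.

For nonempty $B\subseteq A$, multilinearity gives
$$\partial_Bf(z_A,Z_{A^c})=\sum_{B'\subseteq A\setminus B}\partial_{B\cup B'}f(Z)\prod_{j\in B'}(z_j-Z_j).$$
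By (S.1) and the monotonicity of $w$, its $L_{2d}$-norm is $\lesssim w_B$, uniformly in $z_A$. Hölder's inequality then bounds the absolute expectation of a term in the sum (S.4) by a constant times $\prod_iw_{B_i}$.

If all the $B_i$ are proper subsets of $A$, this product is at most $M_A(w)^2$. Otherwise, exactly one equals $A$, and the others partition $A$ into proper subsets. Listing these subsets twice gives a double cover, so the product is at most $w_AM_A(w)$.

The factor $\partial_Af$ does not depend on $z_A$. Write $M=M_A(w)$. Lemma 2, (S.1), and (S.3) now give constants $c,L>0$ such that
$$cw_A^2-L(w_AM+M^2)\le D_A\le L(w_A+M)^2.$$
The upper bound is the second assertion. For the first, either $M$ exceeds a small constant multiple of $w_A$, or the lower bound gives $D_A\ge cw_A^2/2$. ∎

### S3. Counting and concentration

The next lemma uses a special case of the generalized Hölder inequality of Finner (1992).

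**Lemma 3.** *For nonnegative weights $u$ and $k\le d$,*
$$\sum_{|A|=k}M_A(u)\lesssim\Big(1+\sum_{0<|B|<k}u_B\Big)^k.$$

*Proof.* Regard $u$ as a symmetric function of tuples, equal to zero when an index is repeated. For a double cover $I_1,\ldots,I_m$ of $\{1,\ldots,k\}$,
$$\sum_{j_1,\ldots,j_k}\prod_{i=1}^mu(j_{I_i})^{1/2}\le\prod_{i=1}^m\Big\{\sum_{j_{I_i}}u(j_{I_i})\Big\}^{1/2}.$$
Indeed, $j_1$ occurs in exactly two factors. The Cauchy–Schwarz inequality moves the sum over $j_1$ inside both square roots and leaves an expression of the same form. Repeat this for $j_2,\ldots,j_k$.

Each sum on the right is at most $k!\sum_{0<|B|<k}u_B$, and $m\le2k$. Summing over the finitely many double covers proves the lemma. ∎

**Lemma 4.** *Assume (C1)–(C4). For all large $n$, with probability at least $1-1/p$,*
$$\max_{A\in\mathcal A}|\hat D_A-D_A|\le L_0r_n^2,\qquad\sup_{\|\beta\|_1\le R}\|\nabla l_n(\beta)-\nabla l(\beta)\|_\infty\le L_0r_n^2,$$
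*where the constant $L_0$ does not depend on $K$.*

*Proof.* Let $P_n$ be the empirical measure. For a uniformly bounded class $\mathcal G$, put
$$\Xi(\mathcal G)=\sup_{g\in\mathcal G,\,t\le\tau}|(P_n-P)\,gY(t)|.$$
Symmetrize with random signs $\varepsilon_i$, order the observations by $X_i$, and apply Lévy's maximal inequality. This gives
$$E\,\Xi(\mathcal G)\le4E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\varepsilon_ig_i\Big|,$$
where $g_i$ is the value of $g$ at observation $i$.

For a single function, the right side is $O(n^{-1/2})$. For $\mathcal G_A=\{Z^Ae^{f_\beta(Z)}:\|\beta\|_1\le R\}$, the contraction inequality bounds it by a constant times
$$n^{-1/2}+E\max_{B\in\mathcal A}\Big|\frac1n\sum_i\varepsilon_iZ_i^B\Big|\lesssim r_n^2,$$
since $|\mathcal A|\le p^d$. These standard inequalities are in Ledoux and Talagrand (1991). By the bounded differences inequality, in either case $\Xi(\mathcal G)\lesssim r_n^2$ outside an event of probability $p^{-d-2}$.

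Apply this bound to the following $O(p^d)$ classes:

- $\mathcal G_A$ and $\{Z^AN(\tau)\}$, for $A\in\mathcal A\cup\{\emptyset\}$;
- $\{\psi_A\}$, for $A\in\mathcal A$;
- each power or cell indicator whose sample mean enters some $\hat\psi_A$.

All the bounds hold together with probability at least $1-1/p$. The variances and cell probabilities in the denominators of the contrasts are bounded below, and $r_n\to0$. Hence $\sup_z|\hat\psi_A(z)-\psi_A(z)|\lesssim r_n^2$, which gives the first assertion.

For the second, put $\bar N=n^{-1}\sum_iN_i$. The $A$th coordinate of the gradient is
$$\nabla_Al_n(\beta)=-P_n\{Z^AN(\tau)\}+\int_0^\tau\frac{S_A(\beta,t)}{S_\emptyset(\beta,t)}\,d\bar N(t).$$
We have $s_\emptyset\gtrsim1$, so replacing $S_A/S_\emptyset$ by $s_A/s_\emptyset$ costs $O(r_n^2)$. The latter ratio has bounded supremum and bounded total variation on $[0,\tau]$. The bound for the class $\{N(\tau)\}$ gives $\sup_{t\le\tau}|\bar N(t)-EN(t)|\lesssim r_n^2$. By integration by parts, replacing $\bar N$ by $EN$ also costs $O(r_n^2)$. ∎

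### S4. Proofs of Theorems 1–3

We work on the event of Lemma 4 and take $K^2\ge2L_0$. Then $|\hat D_A-D_A|\le\omega^2/2$ for all $A$.

**Proof of Theorem 2.** Let $L\ge1$ be a constant valid in Proposition 1. Put $\ell_0=1$ and $\ell_k=2L(1+\ell_{k-1}^k)$. We prove by induction on $k$ that
$$|A|=k,\quad w_A\ge\ell_k\omega\quad\Longrightarrow\quad A\in\hat{\mathcal J},\quad w_A\le\ell_kv_A.$$
Every nonempty proper subset $B$ of such an $A$ has $w_B\ge w_A$. By induction, $B\in\hat{\mathcal J}$ and $w_B\le\ell_{k-1}v_B$. Thus $A$ is examined, and $M_A(w)\le\ell_{k-1}^kM_A(v)$. Proposition 1 gives
$$w_A\le L\{\hat D_A^{1/2}+\omega+\ell_{k-1}^kM_A(v)\}\le\frac{w_A}2+\frac{\ell_kv_A}2.$$
Hence $w_A\le\ell_kv_A$, and so $v_A\ge\omega$. This completes the induction, and we take $K_1=\ell_dK$.

If $A\in\mathcal N$, choose a maximal $B\in\mathcal N$ containing $A$. Then $w_A\ge|\theta_B|=|\beta_B^*|$, which proves the sure screening assertion.

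To bound the size, put $u_A=v_A$ for $A\in\hat{\mathcal J}$, and $u_A=0$ otherwise. If $\hat D_A\ge\omega^2$, then $\hat D_A\le2D_A$. It follows that
$$u_A\le(2D_A)^{1/2}+M_A(u)\lesssim w_A+M_A(w)+M_A(u).$$
By (S.2) and Lemma 3,
$$\sum_{|A|=k}u_A\lesssim\Big(1+\sum_{0<|B|<k}u_B\Big)^k.$$
Induction on $k$ gives $\sum_Au_A\lesssim1$. Each retained set contributes at least $\omega$, so $|\hat{\mathcal J}|\lesssim r_n^{-1}$. ∎

**Proof of Theorem 1.** We first count operations. After the observed times are sorted, each $\hat D_A$ costs $O(n)$. Step 1 examines $p$ singletons and at most $|\hat{\mathcal J}|^2\lesssim\sqrt n$ larger sets. Each iteration of Step 2 costs $O(n|\hat{\mathcal J}|)$, so that step costs $O(nr_n^{-4})=O(n^2)$. The total is $O(np)$, because $p\ge n$.

The function $l_n$ is convex, and its second derivative in a direction $u$ is at most $\|u\|_1^2$. Its curvature constant on the feasible set is therefore at most $4R^2$. By Theorem 1 of Jaggi (2013), the $k$th Frank–Wolfe iterate is within $8R^2/(k+2)$ of the minimum. Thus the optimization error of $\hat\beta$ is at most $r_n^3$.

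Next, $\nabla l(\beta^*)=0$. The second derivative of $l$ at $\beta$ in direction $u$ is
$$\int_0^\tau\operatorname{var}_{\beta,t}(f_u)\,dEN(t).$$
This variance is taken under the law whose density, relative to that of $Z$, is proportional to $h_t(f)e^{f_\beta}$. For $\|\beta\|_1\le R$, the density is bounded above and below by positive constants. Also, $EN(\tau)\asymp1$. Hence
$$l(\beta)-l(\beta^*)\asymp\operatorname{var}(f_\beta-f)\qquad(\|\beta\|_1\le R).\tag{S.5}$$

Let $\bar\beta$ collect the nonconstant coefficients of $\sum_{B\in\hat{\mathcal J}}\theta_B\chi_B$. Since $\hat{\mathcal J}$ is hereditary, $\bar\beta$ is supported in $\hat{\mathcal J}$. Lemma 1 and (S.2) give $\|\bar\beta\|_1\le R$ and
$$e^2:=\operatorname{var}(f_{\bar\beta}-f)\lesssim\sum_{B\in\mathcal A\setminus\hat{\mathcal J}}\theta_B^2.\tag{S.6}$$
If $u$ is supported in $\hat{\mathcal J}$, then $\theta_B(f_u)=0$ for every nonempty $B\notin\hat{\mathcal J}$. By Lemma 1,
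$$\|u\|_1\lesssim\sum_{B\in\hat{\mathcal J}}|\theta_B(f_u)|\lesssim|\hat{\mathcal J}|^{1/2}(\operatorname{var}f_u)^{1/2}.\tag{S.7}$$

Put $x^2=\operatorname{var}(f_{\hat\beta}-f)$. Integrate the gradient bound of Lemma 4 along the segment from $\bar\beta$ to $\hat\beta$. With (S.5) and (S.7), this gives
$$x^2\lesssim e^2+r_n^3+r_n^2\|\hat\beta-\bar\beta\|_1\lesssim e^2+r_n^3+r_n^2|\hat{\mathcal J}|^{1/2}(x+e).$$
Since $|\hat{\mathcal J}|\lesssim r_n^{-1}$, we conclude that
$$x^2\lesssim e^2+r_n^3.\tag{S.8}$$
By Theorem 2, $|\theta_B|\le w_B<K_1r_n$ outside $\hat{\mathcal J}$. Thus (S.2) and (S.6) give $e^2\lesssim r_n^{2-q}\sum_A|\beta_A^*|^q$. ∎

**Proof of Theorem 3.** If $K_3\ge K_1$, then $\mathcal N\subseteq\hat{\mathcal J}$, and so $e=0$. Equations (S.7) and (S.8) give $\|\hat\beta-\beta^*\|_1\le K_2r_n$ for a constant $K_2$. Take $K_3=\max(K_1,3K_2)$. ∎

**The rate of exhaustive search.** Suppose that $\sum_A|\beta_A^*|^q$ is bounded, and let $m=\lceil r_n^{-2q}\rceil$. Minimize $l_n$ over all $\beta$ with $\|\beta\|_1\le R$ that are supported in a hereditary family of at most $2^dm$ sets. Define $\bar\beta$ as above from the hereditary closure of the $m$ sets with largest $|\theta_B|$. Then $e^2=O(m^{1-2/q})$. Apply (S.7) to the union of the two families. The preceding argument gives
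$$x^2=O(m^{1-2/q}+mr_n^4)=O(r_n^{4-2q}).$$

**An unknown graph in Design II.** For each $j$, choose $V$ to minimize
$$\max_U\max_z\big|\hat P(z_j\mid z_V)-\hat P(z_j\mid z_{V\cup U})\big|,$$
where $U$ and $V$ range over sets of at most $\Delta$ indices other than $j$. This costs $O(np^{2\Delta+1})$ in total.

By Hoeffding's inequality, all the frequencies involved are accurate to $O(r_n^2)$ outside an event of probability $p^{-2}$. The true neighborhood then makes the criterion $O(r_n^2)$. Taking $U$ to be the true neighborhood shows that the chosen $V$ estimates $P(z_j\mid z_{-j})$ to the same order.

Ratios of these single-site probabilities determine $P(z_A\mid z_{A^c})$, by changing one coordinate at a time. The resulting map is Lipschitz, because the probabilities are bounded below. We thus obtain $\sup_z|\hat\psi_A-\psi_A|\lesssim r_n^2$, which is the only accuracy property of $\hat\psi_A$ used above.

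### S5. Proofs of the lower bounds

Given a parity example $(\xi,y)$, form $Z$ by replacing each coordinate of $\xi$ with zero, independently with probability $1/2$. Then $Z$ has the genotype law of Section 1. Given $Z$, the erased signs are independent and uniform. Hence
$$E(y\mid Z)=Z^S/2.\tag{S.9}$$

Candidate sets can be checked cheaply, since $E(y\xi^A)=I(A=S)/2$. With $O(\log p)$ fresh examples, all the sample means with $|A|=d$ are within less than $1/4$ of their expectations, with probability at least $0.9$. On this event, $S$ can be identified in any list containing it, at a cost of $O(\log p)$ per entry.

**Proof of Theorem 4.** One trial proceeds as follows.

1. Permute the coordinates at random, so that $S$ is uniformly distributed.
2. Draw disjoint $d$-element sets $A_2,\ldots,A_s$ uniformly, and put $u_0(Z)=a\sum_{l=2}^sZ^{A_l}$.
3. Convert $n$ fresh parity examples into pairs $(Z,y)$. For each pair, generate a failure time with hazard $\exp\{u_0(Z)+2ay\}$, and censor it at time one.
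4. Run the given algorithm on the resulting survival data for at most $\mathsf T$ operations, and undo the permutation in its output.

The sets $A_l$ avoid $S$ with probability at least $1-sd^2/p\ge1/2$. Condition on this event. Then $(S,A_2,\ldots,A_s)$ is a uniformly distributed tuple of disjoint sets.

Let $Q$ be the joint law of the tuple, the simulated data, and the algorithm's randomness. Let $P$ be the corresponding law when the data come from the Cox model with $f=u_0+aZ^S$. Let $\mathcal E$ be the event that the output contains $S$. Under $P$, the data depend only on the unordered family of sets. By symmetry and the guarantee on the algorithm, $P(\mathcal E)\ge1/4$.

Under log relative risk $u$, the pair $(X,\delta)$ has density
$$\pi_u(x,\delta)=\exp(\delta u-xe^u)$$
with respect to Lebesgue measure on $[0,1)\times\{1\}$ plus a unit mass at $(1,0)$. All values of $u$ that occur satisfy $|u|\le3$. In this range, $\pi_u$ is bounded below and $|\partial_u^2\pi_u|$ is bounded above by absolute positive constants. By Taylor's formula and (S.9), the simulated conditional density is
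$$E(\pi_{u_0+2ay}\mid Z)=\pi_{u_0}+aZ^S\,\partial_u\pi_{u_0}+O(a^2)=\pi_{u_0+aZ^S}+O(a^2).$$
The law of $Z$ is the same under $P$ and $Q$. The likelihood ratio for one observation is therefore $1+O(a^2)$, and it has mean one under $Q$. For an absolute constant $L$,
$$E_Q(dP/dQ)^2\le(1+La^4)^n\le p^\epsilon,$$
provided that $Lc_*^4\le1$. The Cauchy–Schwarz inequality gives $Q(\mathcal E)\ge p^{-\epsilon}/16$.

Removing the conditioning, each trial lists $S$ with probability at least $p^{-\epsilon}/32$. Among $\lceil64p^\epsilon\rceil$ independent trials, at least one does so with probability at least $1-e^{-2}$. Checking all listed sets then identifies $S$ with probability greater than $2/3$, within the stated time. ∎

**Proof of Corollary 1.** Take $\epsilon=1$ and $a=c_*r_n$. Let $s=\lfloor a^{-q}\rfloor$ for (i), and $s=1$ for (ii). For large $n$, we have $sa^q\le1$ and $1\le s\le\min(1/a,\sqrt p)$.

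Suppose that the algorithm found the terms of $\mathcal H(s,a)$ for infinitely many $n$. Apply Theorem 4, trying every sample size up to $p$ if necessary. This solves the parity problem in time $O\{p^2(p^{\gamma d/2}+p^2)\log p\}$ for infinitely many $p$, contradicting (SP) when $d$ is large.

Hence, for all large $n$, there is a model under which the output omits more than half of the terms with probability greater than $1/2$. This proves (ii). The monomials are uncorrelated in this design, and each true monomial has variance $2^{-d}$. On the same event,
$$\operatorname{var}(f_{\hat\beta}-f)\ge2^{-d-1}sa^2\gtrsim r_n^{2-q},$$
which proves (i). ∎

**Proof of Theorem 5.** Put $a=1/3$. We show in each setting that the law of $(X,\delta)$ given $Z$ can be written as $\mu_0+Z^S\mu_1$. Here $\mu_0$ is a probability measure, $\mu_1$ has total mass zero, $|\mu_1|\le\mu_0/2$, and neither measure depends on $S$. By (S.9), drawing the outcome from $\mu_0+2y\mu_1$ then simulates the Cox model exactly. A constant number of trials, followed by the check above, solves the parity problem.

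In setting (i), take $Z=\xi$, for which (S.9) also holds. Let $\mu_0$ and $\mu_1$ have densities $(\pi_a+\pi_{-a})/2$ and $(\pi_a-\pi_{-a})/2$. The required bound holds because $1/3\le\pi_a/\pi_{-a}\le3$.

In setting (ii), write $z=Z^S$ and $\eta=\tanh(a/2)\le1/6$. For $z\in\{-1,0,1\}$,
$$(1-\eta z)e^{az}=1+\eta z.$$
Given $Z$, and independently of $T$, let $C=0$ with probability $(1+\eta z)/2$. Otherwise, let $C$ be the minimum of one and an exponential variable with rate $2-e^{az}$. Then $P(C\ge1\mid Z)\ge(5/12)e^{-2}>1/20$.

The failure and censoring hazards sum to two on $(0,1)$. On that interval, observed failures and censorings therefore have densities
$$\tfrac12(1+\eta z)e^{-2t}\qquad\text{and}\qquad\tfrac12(1-3\eta z)e^{-2t},$$
respectively. The censoring masses at zero and one are $(1+\eta z)/2$ and $(1-\eta z)e^{-2}/2$. All four expressions are affine in $z$, with relative slope at most $3\eta\le1/2$ in absolute value. This is the required form. ∎
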